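\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\sign}{sign}

\title{Sharp worst-case error bounds for model reduction of\\ quasilinear magneto-quasistatic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the voltage-to-current map of a quasilinear magneto-quasistatic system on a 3D domain, started from rest, can be approximated by a model with $n$ states. Over all systems with $m$ windings, time constants at most $\tau$ and leakage inductance at least $\ell$, we prove that the optimal worst-case $L^2$-gain error equals $(\tau/\ell)(1+n/m)^{-1}$ up to absolute constants. The upper bound is attained by an input-output-passive time-periodic model. It concerns the number of states, not the cost of evaluating the output. The lower bound holds for every nonlinear model whose state depends continuously on the input. It uses a geometry depending on $n$ and a ratio of differential reluctivities of order $1+n/m$. For any fixed saturating material, the worst case over all geometries is still at least of order $(\tau/\ell)(1+n/m)^{-3}$, whereas for linear materials it decays root-exponentially. We also derive an a priori bound, in terms of the first neglected eddy current time constant, for a time-invariant passive model with convex storage function.
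\end{abstract}

\section{Introduction}

Transformers, inductors and other low-frequency devices are described by magneto-quasistatic (MQS) field equations coupled to circuit equations for their windings. Saturation of the iron makes these equations quasilinear. Their solvability and passivity have been established in \cite{CRS,RS}. A circuit simulator needs only the relation between voltages and currents, and one would like to reproduce this relation by a small passive model.

For linear materials, balanced truncation provides such a model together with an error bound for all inputs \cite{KS22}. For nonlinear materials, the available methods include proper orthogonal decomposition (POD) with the discrete empirical interpolation method (DEIM) \cite{KS17}, reduced bases with a posteriori bounds \cite{HK}, and nonlinear Cauer ladders \cite{EM}. Our starting point is the work of Kerler-Back, Reis and Stykel \cite{KRS}, who prove that POD preserves passivity and propose to restore it after DEIM by perturbing the output. They estimate the distance between the POD and POD-DEIM models. The distance to the field problem for inputs outside the training set is left open, and so is the order needed to make this distance small.

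For linear systems, the required order is governed by the Hankel singular values \cite{Glo,UG}. For nonlinear systems, error bounds have been derived for particular methods, such as incremental balanced truncation \cite{BWSN} and the truncation of ladder circuits \cite{CP}. Kolmogorov widths of reachable sets are estimated in \cite{ZFB}. Fading-memory systems can be approximated by a linear filter followed by a static map \cite{BC}, and the metric entropy of abstract discrete-time classes of such systems is determined in \cite{PHB}. These results do not decide whether MQS systems, which are dissipative gradient systems of parabolic type, remain easy to reduce when the material is nonlinear. We are not aware of any earlier lower bound that detects the nonlinearity of these systems and applies to all reduced models.

In this paper, we determine the worst-case answer. Let $e_n$ be the smallest $L^2$-gain error of a model of order $n$. Over all 3D MQS systems with $m$ windings, time constants at most $\tau$, leakage inductance at least $\ell$ and zero initial state, we show that
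\begin{equation}\label{eq:main}
c\,\frac{\tau}{\ell}\,\frac{m}{m+n}\;\le\;\sup e_n\;\le\;C\,\frac{\tau}{\ell}\,\frac{m}{m+n}
\end{equation}
with absolute constants $c,C>0$, see Theorem~\ref{th:main}. Thus, an error $\varepsilon\tau/\ell$ with small $\varepsilon$ requires $\Theta(m/\varepsilon)$ states in the worst case, while $O(m\log^2(1/\varepsilon))$ states suffice for the linear systems in the same class. The upper bound is attained by an input-output-passive model. The lower bound requires only that the reduced state depend continuously on the input, so it covers projection methods, nonlinear manifolds and learned models alike.

The extremal system depends on $n$, and its ratio of differential reluctivities grows like $n/m$. However, the loss of fast convergence does not rely on this growth. For every fixed saturating material, however smooth, the supremum over all geometries is at least of order $(1+n/m)^{-3}$. Hence, no reduction method for such a material can have a geometry-independent error bound of the kind known in the linear case.

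Section~\ref{sec:model} introduces the model and a fading-memory estimate. In Section~\ref{sec:upper}, we construct two reduced models with a priori bounds. In Section~\ref{sec:circuit}, we show that a circuit of nonlinear cores can record many samples of its input and reproduce them later. Section~\ref{sec:real} realizes this circuit by a field problem with one winding per port, and Section~\ref{sec:main} combines these results.

\medskip\noindent
{\bf Notations.} We write $|\cdot|$ for the Euclidean norm, $\one_G$ for the indicator function of a set $G$, and $\|\cdot\|_T$ for the $L^2$-norm in time over $(-\infty,T)$. Signals given for $t\ge0$ are extended by zero. The positive constants $c$ and $C$ may change from line to line.

\section{Model problem}\label{sec:model}

We consider the MQS system
\begin{equation}\label{eq:MQS}
\begin{aligned}
\tfrac{\partial}{\partial t}(\sigma A)+\nabla\times\bigl(\nu(\cdot,|\nabla\times A|)\nabla\times A\bigr)&=\chi\,y &&\text{in }\Omega,\\
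\ddt\int_\Omega\chi^TA\dd\xi+R\,y&=u,\\
A\times n_o&=0&&\text{on }\partial\Omega,
\end{aligned}
\end{equation}
with zero initial data. Here, $A$ is the magnetic vector potential and $n_o$ is the outer normal. The input $u(t)\in\R^m$ collects the voltages, and the output $y(t)\in\R^m$ collects the currents. We work in the setting of \cite{KRS}.

\begin{assumption}\label{ass}\
\begin{enumerate}[a)]
\item The set $\Omega\subset\R^3$ is a bounded, simply connected Lipschitz domain with connected boundary. The conductor $\Omega_C$ is a connected Lipschitz domain with $\overline\Omega_C\subset\Omega$. The set $\Omega_I=\Omega\setminus\overline\Omega_C$ consists of an exterior part with two boundary components and finitely many cavities with connected boundaries.
\item We have $\sigma=\sigma_C\one_{\Omega_C}$ and $\nu(\cdot,\zeta)=\nu_C(\zeta)\one_{\Omega_C}+\nu_I\one_{\Omega_I}$ with $\sigma_C,\nu_I>0$. The \emph{material law} $\zeta\mapsto\nu_C(\zeta)\zeta$ is strongly monotone with constant $m_C>0$ and Lipschitz continuous with constant $L_C$.
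\item The matrix $R$ is symmetric and positive definite. The columns of $\chi\in L^2(\Omega;\R^{3\times m})$ are divergence-free and have disjoint supports.
\end{enumerate}
\end{assumption}

We call $L_C/m_C$ the \emph{contrast}. The law is called \emph{saturating} if
\begin{equation}\label{eq:sat}
\nu_C(\zeta)\zeta=\nu_\infty\bigl(\zeta-J(\zeta)\bigr),
\end{equation}
where $\nu_\infty>0$ and the polarization $J$ is nondecreasing, bounded and not identically zero.

\subsection{Weak formulation}

Let $V=H_0(\curl,\Omega)/\nabla H^1_0(\Omega)$. An element $x=[A]\in V$ is determined by its flux density $B=\nabla\times A$. We equip $V$ with the inner product
\[
\langle x,x'\rangle=\int_\Omega\nu_*\,B\cdot B'\dd\xi,\qquad \nu_*=m_C\one_{\Omega_C}+\nu_I\one_{\Omega_I},
\]
and the associated norm $\|\cdot\|$. We define $F:V\to V$, $X:\R^m\to V$ and a self-adjoint operator $M\ge0$ by
\begin{gather*}
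\langle F(x),x'\rangle=\int_\Omega\nu(\cdot,|B|)\,B\cdot B'\dd\xi,\qquad X^*x=\int_\Omega\chi^TA\dd\xi,\\
\langle Mx,x\rangle=\sigma_C\min_{\psi\in H^1(\Omega_C)}\int_{\Omega_C}|A-\nabla\psi|^2\dd\xi .
\end{gather*}
The map $F$ is the gradient of the magnetic energy $\cS(x)=\int_\Omega\int_0^{|B|}\nu(\xi,\zeta)\zeta\dd\zeta\dd\xi$. It is Lipschitz continuous, and $\langle F(x)-F(x'),x-x'\rangle\ge\|x-x'\|^2$. The Biot--Savart potential of $B$ differs from $A$ by a gradient and is bounded in $H^1(\Omega)$ in terms of $\|x\|$. Hence, $M$ is compact.

Testing \eqref{eq:MQS} with gradients shows that, along the weak solution from \cite{CRS}, the above minimum is attained at $\psi=0$. Therefore,
\begin{equation}\label{eq:weak}
\ddt Mx+F(x)=Xy,\qquad \ddt X^*x+Ry=u.
\end{equation}
Let $\Pi$ be the orthogonal projector onto $\ker M$, and put
\[
E=M+XR^{-1}X^*,\qquad L_0=X^*\Pi X .
\]
The eigenvalues of $E$ are the time constants of the linear problem with reluctivity $\nu_*$. The \emph{leakage inductance} $L_0$ is the inductance matrix obtained for a perfect conductor. It is positive definite if no column of $\chi$ vanishes on $\Omega_I$, because potentials supported in $\Omega_I$ represent elements of $\ker M$.

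\begin{definition}
For $\tau,\ell>0$, the class $\cD(m,\tau,\ell)$ consists of all systems \eqref{eq:MQS} with $m$ windings that satisfy Assumption~\ref{ass}, $\|E\|\le\tau$ and $L_0\ge\ell I$.
\end{definition}

For such a system, let $b=\Pi XL_0^{-1}$. The elements of $\ker M$ have $B=0$ in $\Omega_C$, so that
\begin{equation}\label{eq:b}
Mb=0,\qquad X^*b=I,\qquad \|b\|^2\le1/\ell,\qquad b^*F(x)=b^*x .
\end{equation}
In particular, $Eb=XR^{-1}$, which is the counterpart of the factorization of the input matrix found in \cite{KRS}. If $U$ is a primitive of $u$, then \eqref{eq:weak} is equivalent to
\begin{equation}\label{eq:E}
\ddt E(x-bU)+F(x)=0,\qquad y=b^*x .
\end{equation}

\subsection{Passivity and fading memory}

A system is \emph{passive} if it has a nonnegative storage function whose increase over any time interval is at most the supplied energy $\int u^Ty\dd t$. It is \emph{input-output-passive} (\emph{io-passive}) if, starting from rest, $\int_0^Tu^Ty\dd t\ge0$ for all $u$ and $T$. The energy balance \cite{RS} gives
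\begin{equation}\label{eq:pass}
\cS(x(T))+\int_0^Ty^TRy\dd t\le\int_0^Tu^Ty\dd t .
\end{equation}

The constants in the next estimates do not involve $L_C$. Inputs and states are locally square integrable on $\R$ and vanish for all sufficiently negative times.

\begin{theorem}\label{th:memory}
Let $F$ and $b$ belong to a system in $\cD(m,\tau,\ell)$, and let $E$ be any self-adjoint operator with $0\le E\le\tau I$. Then \eqref{eq:E} has a unique solution $x$ for each input, and the following statements hold.
\begin{enumerate}[\rm a)]
\item If $\ddt E(\bar x-bU)+F(\bar x)=f$, then $\|x-\bar x\|_T\le\|f\|_T$.
\item Let $U,\tilde U$ be arbitrary primitives of two inputs with states $x,\tilde x$. For $0\le\alpha\le1/\tau$,
\[
\int_{-\infty}^Te^{\alpha t}\|x-\tilde x\|^2\dd t\le\frac1\ell\int_{-\infty}^Te^{\alpha t}|U-\tilde U|^2\dd t .
\]
\item The state is weakly differentiable, and $\|\dot x\|_T\le\ell^{-1/2}\|u\|_T$.
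\end{enumerate}
\end{theorem}

\begin{proof}
By the spectral theorem, the operator $z\mapsto\ddt Ez$ with zero initial value is maximal monotone in $L^2$ on any bounded interval. Its sum with the Lipschitz continuous, strongly monotone map $z\mapsto F(z+bU)$ is therefore bijective. This gives existence and uniqueness. Mollification in time shows that $\ddt\langle Ez,z\rangle=2\langle\ddt Ez,z\rangle$ whenever $z$ and $\ddt Ez$ are square integrable. Assertion a) follows by testing the difference of the two equations with $x-\bar x$.

For b), put $e=x-\tilde x$, $v=b(U-\tilde U)$ and $z=e-v$. By monotonicity and \eqref{eq:b},
\[
\ddt\langle Ez,z\rangle\le-2\|e\|^2+2\langle e,v\rangle=\|v\|^2-\|e\|^2-\|z\|^2 .
\]
Since $\|z\|^2\ge\alpha\langle Ez,z\rangle$, multiplication by $e^{\alpha t}$ and integration give b). Applying b) with $\alpha=0$ to time shifts of the input, we obtain c).
\end{proof}

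\subsection{Reduced-order models}

\begin{definition}\label{def:model}
A \emph{model of order $n$} is a system
\[
\dot w=\mathcal F(t,w,u),\qquad w(0)=w_0\in\R^n,\qquad \hat y=\mathcal G(t,w,u),
\]
which has a unique solution for every locally square integrable input, and for which $u\mapsto w(T)$ is continuous on $L^2(0,T;\R^m)$ for each $T$. Its \emph{error} is the smallest $\varepsilon\in[0,\infty]$ such that $\|y-\hat y\|_T\le\varepsilon\|u\|_T$ for all $u$ and $T$. For a given MQS system, $e_n$ is the infimum of the errors of all models of order at most $n$.
\end{definition}

For linear time-invariant systems and models, this error is the $\mathcal H_\infty$-error.

\begin{remark}\label{rem:scale}
We will use four scalings, each of which is verified by substitution.
\begin{enumerate}[a)]
\item Replacing $(\sigma_C,R)$ by $(a\sigma_C,R/a)$ rescales time and multiplies $E$ and $e_n$ by $a$. Replacing $(\chi,R)$ by $(\sqrt a\chi,aR)$ multiplies $L_0$ by $a$ and divides $e_n$ by $a$.
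\item Let $g$ denote the material law. We may replace $(g,\nu_I,\sigma_C,\chi)$ by
\[
\bigl(a_1g(a_2\,\cdot),\;a_1a_2\nu_I,\;a_1a_2\sigma_C,\;\sqrt{a_1a_2}\,\chi\bigr).
\]
We may also dilate the geometry by $a$ and replace $(\sigma_C,\chi)$ by $(a^{-2}\sigma_C,a^{-5/2}\chi(\cdot/a))$. Both operations multiply $u$ and $y$ by a common factor and leave $\|E\|$, $L_0$ and $e_n$ unchanged.
\end{enumerate}
\end{remark}

\begin{remark}\label{rem:linear}
For comparison, we recall the standard dyadic argument for constant $\nu_C=m_C$. In this case $F=I$, and the transfer function is $b^*E(I+sE)^{-1}b$. Discard the spectrum of $E$ below $2^{-k}\tau$, and apply $k$ steps of block Gauss quadrature on each of the remaining $k$ dyadic intervals $(a,2a]$. For imaginary $s$, the function $z/(1+sz)$ is holomorphic and bounded by $Ca$ on the disc $|z-3a/2|<a$. The resulting model has order at most $mk^2$ and error at most $C2^{-k}\tau/\ell$. Thus, $e_n\le C(\tau/\ell)\,2^{-\sqrt{n/m}}$ for every geometry.
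\end{remark}

\section{Reduced models with a priori error bounds}\label{sec:upper}

\subsection{Truncation of the conductivity operator}

We begin with a model that retains the energy structure. Let $\tau_1\ge\tau_2\ge\dots>0$ be the nonzero eigenvalues of $M$, with orthonormal eigenvectors $v_1,v_2,\dots$, and put $Z=[v_1,\dots,v_r,X]$. This operator is injective, since $\Pi v_j=0$ and $\Pi X$ is injective. We define
\[
\cS_r(w)=\min\{\cS(x):Z^*x=w\},\qquad w\in\R^{r+m},
\]
and consider
\begin{equation}\label{eq:trunc}
\dot w=-D\nabla\cS_r(w)+\mathcal Bu,\qquad w(0)=0,\qquad \hat y=\mathcal B^T\nabla\cS_r(w),
\end{equation}
where $D=\operatorname{diag}(\tau_1^{-1},\dots,\tau_r^{-1},R)$ and $\mathcal B=[0,\,I_m]^T$. The fast modes are thus determined by a static problem, as for approximate inertial manifolds \cite{Titi}.

\begin{theorem}\label{th:trunc}
For every system in $\cD(m,\tau,\ell)$, the model \eqref{eq:trunc} of order $r+m$ is passive with the convex storage function $\cS_r$. Its error is at most $\tau_{r+1}/\ell$.
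\end{theorem}

\begin{proof}
The convex conjugate of $\cS_r$ is $\cS^*\circ Z$. Hence, $\cS_r$ is strongly convex and has a Lipschitz continuous gradient. Passivity follows from $\ddt\cS_r(w)=-\nabla\cS_r^TD\nabla\cS_r+u^T\hat y$.

The minimizer $\hat x$ associated with $w$ satisfies $F(\hat x)=Z\nabla\cS_r(w)$. Consequently, $(\hat x,\hat y)$ solves \eqref{eq:weak} with $M$ replaced by $M_r=\sum_{j\le r}\tau_jv_jv_j^*$. As $M_rb=0$, it also solves \eqref{eq:E} with $E$ replaced by $M_r+XR^{-1}X^*$. The exact state satisfies the latter equation with the residual $(M_r-M)\dot x$. Theorem~\ref{th:memory}~a) and c) now give
\[
\|y-\hat y\|_T\le\ell^{-1/2}\tau_{r+1}\|\dot x\|_T\le(\tau_{r+1}/\ell)\|u\|_T .\qedhere
\]
\end{proof}

\subsection{A geometry-independent bound}

The decay of $\tau_r$ depends on the geometry. To obtain a uniform rate, we follow the principle of Boyd and Chua \cite{BC} and store the past input in a linear filter. Older parts of the input are sampled more coarsely, which avoids a logarithmic loss. Passivity is then enforced by an output perturbation as in \cite{KRS}. Here, a constant perturbation is sufficient.

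\begin{theorem}\label{th:upper}
There is an absolute constant $C$ such that every system in $\cD(m,\tau,\ell)$ has, for each $n\ge0$, an io-passive model of order at most $n$ with error at most $C(\tau/\ell)(1+n/m)^{-1}$. Its state equation is linear and time-periodic.
\end{theorem}

\begin{proof}
By Remark~\ref{rem:scale}~a), we may assume $\tau=\ell=1$. For $n<5m$, we take $\hat y=0$. By \eqref{eq:pass}, its error is at most $\|R^{-1}\|=\|b^*Eb\|\le1$. Otherwise, let $p$ be the largest integer with $5m2^p\le n$, and put
\[
h=2^{1-p},\qquad h_j=2^jh,\qquad K_j=(j+1)2^{p-j}+1,\qquad j=0,\dots,p .
\]
By causality, it suffices to estimate the error on the whole time axis for compactly supported $u$. We write $\|u\|_{L^2}$ for its norm and put $U(t)=\int_0^tu\dd t'$.

\emph{State equation.} For $0\le j\le p$ and $0\le k<K_j$, let $I_{jk}$ be the union of the intervals $(s-h_j,s)$ with $s\in h_j(k+K_j\mathbb Z)$. We use the states
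\[
\dot w_{jk}=-\Lambda\one_{I_{jk}}(t)\,w_{jk}+u,\qquad w_{jk}(0)=0\in\R^m .
\]
Their total dimension is $m\sum_jK_j\le5m2^p$. For $s$ as above, put $r_{j,s}=w_{jk}(s)$. Since $(K_j-1)h_j=2j+2$, we have
\begin{equation}\label{eq:hold}
w_{jk}(t)=U(t)-\bigl(U(s)-r_{j,s}\bigr)\qquad\text{for }s\le t\le s+2j+2 .
\end{equation}
With $s'=s-K_jh_j$, variation of constants gives
\[
r_{j,s}=e^{-\Lambda h_j}\Bigl(r_{j,s'}+\int_{s'}^{s-h_j}u\dd t\Bigr)+\int_{s-h_j}^se^{-\Lambda(s-t)}u\dd t .
\]
We can therefore fix $\Lambda$, independently of $u$, so large that $\sum_{j,s}|r_{j,s}|^2\le h^2\|u\|_{L^2}^2$.

\emph{Output equation.} Let $T_i=[2i,2i+2)$. For each $i$, take the nodes $s\in h_j\mathbb Z\cap T_{i-j}$, $j=0,\dots,p$. Let $W_i$ be the piecewise linear interpolant of the values $U(s)-r_{j,s}$, extended by a constant to the left of the first node $2(i-p)$. For $t\in T_i$, define $y_0(t)$ as the output of \eqref{eq:E} at time $t$ for the input $\dot W_i(\cdot-h)$. Up to time $t$, this input involves only differences of values at nodes $s\le t$. By \eqref{eq:hold}, these differences can be read from the current state. Hence, $y_0(t)$ is a function of $t$ and $w(t)$.

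\emph{Error.} The same input is used for all $t\in T_i$. Thus, Theorem~\ref{th:memory}~b) with $\alpha=1$ yields
\begin{equation}\label{eq:block}
\int_{T_i}|y-y_0|^2\dd t\le\int_{-\infty}^{2i+2}e^{t-2i}\,|U(t)-W_i(t-h)|^2\dd t .
\end{equation}
We sum over $i$ and split the difference on the right into four parts. The delay $U(t)-U(t-h)$ and the terms $r_{j,s}$ each contribute at most $Ch^2\|u\|_{L^2}^2$. The squared $L^2$-error of interpolating $U$ on $T_{i-j}$ is at most $h_j^2\int_{T_{i-j}}|u|^2\dd t$, and its weight is at most $Ce^{-2j}$. These errors contribute at most $Ch^2\sum_j(4e^{-2})^j\|u\|_{L^2}^2$, where $4e^{-2}<1$. To the left of $t_0=2(i-p)$, integration by parts gives
\[
\int_{-\infty}^{t_0}e^{t-2i}|U(t)-U(t_0)|^2\dd t\le4\int_{-\infty}^{t_0}e^{t-2i}|u|^2\dd t ,
\]
and the sum over $i$ is at most $Ce^{-2p}\|u\|_{L^2}^2\le Ch^2\|u\|_{L^2}^2$.

Altogether, $\|y-y_0\|_T\le\varepsilon\|u\|_T$ with $\varepsilon=Ch\le Cm/n$. The output $\hat y=y_0+\varepsilon u$ has error at most $2\varepsilon$, and $\int_0^Tu^T\hat y\dd t\ge\int_0^Tu^Ty\dd t\ge0$.
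\end{proof}

\begin{remark}
The output map in this proof is defined through the field problem, and we do not claim that it is cheap to evaluate. The same applies to $\nabla\cS_r$ in \eqref{eq:trunc}. The following lower bounds hold regardless of the cost of evaluation.
\end{remark}

\section{A lower bound for a circuit of nonlinear cores}\label{sec:circuit}

Let $g:\R\to\R$ be odd, Lipschitz continuous and strongly monotone, and let $\gamma_1,\dots,\gamma_N\in[1,2]$. We consider the one-port
\begin{equation}\label{eq:circ}
\begin{gathered}
\dot a_k=\gamma_k\,g(s_k),\qquad s_k=a_0-a_k,\qquad k=1,\dots,N,\\
y=g(a_0)+\frac1N\sum_{k=1}^Ng(s_k),\qquad \ddt(y+a_0)+y=u,
\end{gathered}
\end{equation}
with zero initial values. It describes a wound main core with flux $a_0$ and $N$ conducting loops. The $k$th loop encloses the main core and an auxiliary core with flux $-s_k$.

Since $y+a_0$ is a strongly monotone function of $a_0$, system \eqref{eq:circ} is an ordinary differential equation for $(y+a_0,a_1,\dots,a_N)$ with Lipschitz continuous right-hand side. Conversely, every $a_0\in H^1$ with $a_0(0)=0$ determines a solution and an input $u\in L^2$.

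We take
\begin{equation}\label{eq:g}
g(s)=s+\eta\,\varphi(\lambda s),\qquad \lambda=KN,\qquad \eta=\mu/\lambda,
\end{equation}
where $K\ge2$, and $\varphi$ is odd and nondecreasing with $\varphi(\infty)=1$. Two cases are treated together:
\begin{enumerate}
\item[(S)] $\mu=-1$, and $\varphi$ has a Lipschitz constant less than one;
\item[(T)] $1\le\mu\le N$, and $\varphi(s)=\max\{-1,\min\{s,1\}\}$.
\end{enumerate}
Case (S) comes from a saturating law at large amplitudes, and (T) is a threshold law. In both cases, $1/(KN)\le|\eta|\le1/K$.

The nonlinear part of $g$ responds to a small perturbation essentially only when $s_k$ is near zero. We will drive the circuit so that the $s_k$ cross zero one after another. Each loop then records the perturbation at its own crossing time, and a second sweep transfers the records to the output. The Borsuk--Ulam theorem converts this into a bound for all models, as in the theory of nonlinear widths \cite{DHM}.

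\begin{theorem}\label{th:circuit}
There are absolute constants $c,C>0$ and numbers $K,N_0$, depending only on $\varphi$, with the following property. Let $N\ge N_0$ and $mN\ge2(n+m)$, and let $g$ be as in {\rm(S)} or {\rm(T)}. Then $\gamma_1,\dots,\gamma_N$ can be chosen such that, for every model of order $n$, some input satisfies
\[
\|u\|_5\le C\sqrt m,\qquad \|y-\hat y\|_5\ge c\sqrt m\,\eta^2/N .
\]
Here, $y$ is the output of $m$ uncoupled copies of \eqref{eq:circ}.
\end{theorem}

\begin{proof}
All constants $c,C$, including those in $O$-terms, are absolute. We first take $K$ large and then $N_0$ large. Steps~1--5 concern a single copy.

\emph{Step 1: Reference trajectory.} Let $\bar a_0(t)=\int_0^tv\dd t'$, where
\[
v(t)=\tfrac1\lambda+\max\{t-1,0\}\ \text{ on }[0,3],\qquad v=-1\ \text{ on }(3,4],\qquad v=1\ \text{ on }(4,5].
\]
Then $\bar a_0\ge1$ on $[3,5]$. For $\gamma\in[1,2]$, let $s(t,\gamma)$ solve $\dot s=v-\gamma g(s)$ with $s(0)=0$. If $\eta$ and $1/\lambda$ are replaced by zero, then
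\[
\gamma s=q\,e^{-\gamma(t-3)}-1\ \text{ on }[3,4],\qquad \gamma s=1-(2-q\,e^{-\gamma})e^{-\gamma(t-4)}\ \text{ on }[4,5],
\]
where $q=3-(1-e^{-2\gamma})/\gamma\in(2.1,2.6)$. This function has one simple zero in $(3,4)$ and one in $(4,5)$. The second zero equals $4.19\ldots$ for $\gamma=1$ and $4.25\ldots$ for $\gamma=2$.

The actual functions $s$ and $\dot s$ differ from these by $O(1/K)$. Hence, $-C\le\dot s\le-c$ on $(3,4)$ and $c\le\dot s\le C$ on $(4,5)$. There are unique zeros $t^-(\gamma)\in(3+c,4-c)$ and $t^+(\gamma)\in(4+c,5-c)$, and $t^+(2)-t^+(1)\ge c$. Since $g$ is increasing, $s$ is $C$-Lipschitz in $\gamma$, and so is $t^+$. By comparison, $s$ is nondecreasing in $t$ and nonincreasing in $\gamma$ for $t\le3$. Therefore, the formula
\[
t^-(\gamma)=3+\int_0^{s(3,\gamma)}\frac{\mathrm d\zeta}{1+\gamma g(\zeta)}
\]
shows that $t^-(\gamma)-t^-(\gamma')\ge c(\gamma'-\gamma)$ for $\gamma<\gamma'$.

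Choose $\gamma_k$ such that the times $t_k^+=t^+(\gamma_k)$ are equally spaced in $[t^+(1),t^+(2)]$. Then the $\gamma_k$, and hence the times $t_k^-=t^-(\gamma_k)$, are $c/N$-separated. For $h=c_0/N$ with a small absolute constant $c_0$, the intervals $(t_k^\pm-h,t_k^\pm+h)$ are thus disjoint and contained in $I^-=(3,4)$ and $I^+=(4,5)$, respectively.

\emph{Step 2: Perturbations.} Fix an even function $\omega\in C_c^\infty(-1,1)$ with zero mean and $\omega=1$ on $[-\frac12,\frac12]$. For $\theta\in[-1,1]^N$, put
\[
\beta_\theta^\pm(t)=\sum_{k=1}^N\theta_k\,\omega\bigl((t-t_k^\pm)/h\bigr).
\]
For $|\gamma|\le2$, the integral of a complete summand against $e^{\gamma t}$ is $O(h^3)$. Consequently,
\begin{equation}\label{eq:moments}
\sup_T\Bigl|\int_0^Te^{\gamma t}\beta^\pm_\theta\dd t\Bigr|\le Ch,\qquad \Bigl|\int_{I^\pm}e^{\gamma t}\beta^\pm_\theta\dd t\Bigr|\le Ch^2 .
\end{equation}
We mark by a superscript $\theta$ the solution and input generated by $a_0^\theta=\bar a_0+\rho h\beta_\theta^-$. Monotonicity of $g$ gives $|a_k^\theta-a_k^0|\le\sup|a_0^\theta-\bar a_0|$. Hence,
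\[
|s_k^\theta-s(\cdot,\gamma_k)|\le C\rho h,\qquad |\dot s_k^\theta-\dot s(\cdot,\gamma_k)|\le C(\rho+1/K).
\]
We fix a small absolute constant $\rho>0$. Then every convex combination $\tilde s$ of $s_k^\theta$ and $s_k^{-\theta}$ is monotone and changes sign on each of $I^\pm$. Moreover, for $t\in I^\pm$,
\begin{equation}\label{eq:cross}
c\le|\dot{\tilde s}(t)|\le C,\qquad\text{and}\qquad |\tilde s(t)|\ge c\,|t-t_k^\pm|\quad\text{if }|t-t_k^\pm|\ge h/2 .
\end{equation}
In particular,
\begin{equation}\label{eq:count}
\#\{k:|s_k^\theta(t)|\le\zeta\}\le C(1+N\zeta)\qquad\text{for }t\in[3,5],\ \zeta\ge0 .
\end{equation}

We claim that $|u^\theta|\le C$ on $(0,5)$. Only $\dot y^\theta$ needs attention, and its boundedness is clear in case (S), where $0<g'\le1$. In case (T), we have $g'(s)=1+\mu\one_{\{|s|<1/\lambda\}}$. On $[3,5]$, the claim follows from \eqref{eq:count} and $a_0^\theta>1/\lambda$. On $[0,3]$, we have $\dot a_0=1/\lambda$ as long as $a_0<1/\lambda$. On the initial interval where $s_k<1/\lambda$, we have $\ddot s_k=\dot v-\gamma_k(1+\mu)\dot s_k$ with $0\le\dot v\le1$ and $\dot s_k(0)=1/\lambda$. Thus, $0\le(1+\mu)\dot s_k\le1$ there, which proves the claim.

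The map $\theta\mapsto u^\theta\in L^2(0,5)$ is continuous. Indeed, $a_0^\theta$ and $s_k^\theta$ depend continuously on $\theta$ in $H^1(0,5)$, and composition with a Lipschitz function $\R\to\R$ is continuous on this space \cite{MM}.

\emph{Step 3: Recording.} Let $\Delta$ denote the difference of the solutions for $\theta$ and $-\theta$. Then $\Delta g(s_k)=(1+p_k)\Delta s_k$, where
\[
p_k=\mu\int_0^1\varphi'\bigl(\lambda(\alpha s_k^\theta+(1-\alpha)s_k^{-\theta})\bigr)\dd\alpha
\]
with a Borel representative $0\le\varphi'\le1$. Note that $\eta p_k\ge0$. Put $J_k^\pm=[t_k^\pm-h/2,t_k^\pm+h/2]$. A change of variables, \eqref{eq:cross} and $\lambda h=c_0K$ give
\begin{equation}\label{eq:p}
c|\eta|\le\int_{J_k^\pm}|p_k|\dd t\le C|\eta|,\qquad \int_{I^\pm\setminus J_k^\pm}|p_k|\dd t\le C\varepsilon_K|\eta|,
\end{equation}
where $\varepsilon_K=1-\varphi(cK)\to0$ as $K\to\infty$. On $[3,4]$, we have $\Delta a_0=2\rho h\beta_\theta^-$ and
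\[
\Delta a_k(t)=\gamma_k\int_3^te^{-\gamma_k(t-t')}\bigl(\Delta a_0+p_k\Delta s_k\bigr)\dd t' .
\]
Since $|\Delta s_k|\le Ch$, estimates \eqref{eq:moments} and \eqref{eq:p} imply $|\Delta a_k|\le Ch(h+|\eta|)$. Inserting $\Delta s_k=\Delta a_0-\Delta a_k$ in the same formula, we obtain
\[
\Delta a_k(4)=2\rho h\gamma_k\theta_k\int_{J_k^-}e^{-\gamma_k(4-t)}p_k\dd t+O\bigl(h^3+h|\eta|(\varepsilon_K+h+|\eta|)\bigr).
\]
Now $h^2/|\eta|\le CK/N$. For large $K$ and $N_0$, it follows that
\begin{equation}\label{eq:write}
|\Delta a_k(4)|\ge c\,h|\eta|\qquad\text{whenever }|\theta_k|=1 .
\end{equation}

\emph{Step 4: Reading.} On $[4,5]$, we have $\Delta a_0=0$. Therefore,
\[
\Delta y=-\frac1N\sum_{k=1}^N(1+p_k)\Delta a_k,\qquad \Delta a_k(t)=\Delta a_k(4)\,e^{-\gamma_k(t-4)}P_k(t),
\]
where $P_k(t)=\exp(-\gamma_k\int_4^tp_k\dd t')$ has total variation $O(|\eta|)$. We test with $\beta=\beta^+_{\theta'}$, where $\theta'_k=-\sign(\eta\Delta a_k(4))$. By \eqref{eq:p},
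\[
-\int_4^5\beta\,p_k\Delta a_k\dd t\ge(c-C\varepsilon_K)\,|\eta|\,|\Delta a_k(4)| .
\]
Integration by parts and \eqref{eq:moments} give
\[
\Bigl|\int_4^5\beta\,\Delta a_k\dd t\Bigr|\le C(h^2+h|\eta|)\,|\Delta a_k(4)|,
\]
which is negligible in comparison. Since $|\beta|\le C$, we conclude from \eqref{eq:write} that
\begin{equation}\label{eq:read}
\|y^\theta-y^{-\theta}\|_{L^1(4,5)}\ge c\,\eta^2N^{-2}\,\#\{k:|\theta_k|=1\}.
\end{equation}

\emph{Step 5: A common future input.} The two solutions in \eqref{eq:read} have the same flux $a_0$ on $(4,5)$, but different voltages. Let $\tilde u^\theta$ equal $u^{-\theta}$ on $(0,4)$ and $u^\theta$ on $(4,5)$, and denote its solution by $\tilde a_k$, $\tilde y^\theta$. We show that
\begin{equation}\label{eq:splice}
\|y^\theta-y^{-\theta}\|_{L^1(4,5)}\le C\,\|y^\theta-\tilde y^\theta\|_{L^1(4,5)}\qquad\text{if }y^\theta(4)=y^{-\theta}(4).
\end{equation}
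All norms in this step are taken in $L^1(4,5)$. Put $e=\tilde a_0-\bar a_0$. The last equation in \eqref{eq:circ} gives
\[
e=y^\theta-\tilde y^\theta+\int_4^t(y^\theta-\tilde y^\theta)\dd t',\qquad\text{so that}\qquad \|e\|\le2\|y^\theta-\tilde y^\theta\| .
\]
Write $s_k=s_k^{-\theta}$ and $z_k=\tilde a_k-a_k^{-\theta}$. Then $z_k(4)=0$ and $\dot z_k=\gamma_k(f_k-d_k)$, where
\[
f_k=g(s_k+e)-g(s_k),\qquad d_k=g(s_k+e)-g(s_k+e-z_k).
\]
As $d_k$ has the sign of $z_k$, integration of $\ddt|z_k|$ yields $\|d_k\|\le\|f_k\|$. Hence,
\begin{equation}\label{eq:L1}
\|\tilde y^\theta-y^{-\theta}\|\le\|g(\bar a_0+e)-g(\bar a_0)\|+\frac2N\sum_{k=1}^N\|f_k\| .
\end{equation}
In case (S), the right-hand side is at most $3\|e\|$. In case (T), the nonlinear part of $f_k$ vanishes unless $|s_k|\le|e|+1/\lambda$. By \eqref{eq:count} and $\mu\le N$,
\[
\frac1N\sum_{k=1}^N|f_k|\le|e|+C(1+N|e|)\min\{|e|,2/\lambda\}\le C|e| .
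\]
Also, $\bar a_0\ge1$ implies $|g(\bar a_0+e)-g(\bar a_0)|\le|e|+2\eta\one_{\{|e|\ge1/2\}}\le C|e|$. In both cases, \eqref{eq:L1} is bounded by $C\|e\|$, and \eqref{eq:splice} follows from the triangle inequality.

\emph{Step 6: Indistinguishable inputs.} We now use $m$ copies, so that $\theta\in[-1,1]^{mN}$. Choose $mN$ vectors in $\R^{n+m+1}$, any $n+m+1$ of which are linearly independent. For a point $z$ of the unit sphere $\mathbb S^{n+m}$, form its inner products with these vectors, multiply them by a large constant, and clip them to $[-1,1]$. This defines an odd continuous map $z\mapsto\theta(z)$. By compactness, the constant can be chosen such that, for every $z$, at most $n+m\le mN/2$ components of $\theta(z)$ have modulus less than one.

Let $w^\theta(4)$ be the state of the given model at time $4$ for the input $u^\theta$. The Borsuk--Ulam theorem, applied to the continuous map
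\[
\mathbb S^{n+m}\to\R^{n+m},\qquad z\mapsto\bigl(w^{\theta(z)}(4),\,y^{\theta(z)}(4)\bigr),
\]
provides $\theta=\theta(z)$ with $w^\theta(4)=w^{-\theta}(4)$ and $y^\theta(4)=y^{-\theta}(4)$. On $(4,5)$, the model therefore produces the same output for $u^\theta$ and $\tilde u^\theta$. Summing \eqref{eq:read} and \eqref{eq:splice} over the copies and using the Cauchy--Schwarz inequality, we find
\[
\|y^\theta-\tilde y^\theta\|_{L^2(4,5)}\ge c\sqrt m\,\eta^2/N .
\]
For one of the two inputs, the error of the model is at least half of this quantity. Both inputs have norm at most $C\sqrt m$.
\end{proof}

\section{Realization of the circuit by a field problem}\label{sec:real}

It remains to build \eqref{eq:circ} from a single conducting material, without additional windings. The cores are made of small cubes, which carry flux but almost no eddy currents. The loops are made of thin bands, which carry current but almost no flux. Realizing networks by fine structures is a familiar idea in homogenization, see, e.g., \cite{CS}. We give a direct proof for the present situation.

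\begin{theorem}\label{th:real}
Let $g$ be odd, Lipschitz continuous and strongly monotone with constant $m_g$. Let $\gamma_1,\dots,\gamma_N\in[1,2]$, $\nu_I>0$ and $\varepsilon>0$, and let $\mathcal U\subset L^2(0,5;\R^m)$ be bounded. Then there is a system in $\cD(m,2+3/m_g,1)$ with material law $g$ and the given $\nu_I$ whose output differs from that of $m$ uncoupled copies of \eqref{eq:circ} by at most $\varepsilon$ in $L^2(0,5)$, for all $u\in\mathcal U$.
\end{theorem}

\begin{proof}
We describe one copy. For general $m$, disjoint copies are placed along the same axis and joined by the bridges of Step~2. We take $R=I$, use cylindrical coordinates $(r,\vartheta,z)$, and let $\Omega$ be a large ball centered on the axis. A bar denotes the mean over $\vartheta$. In this proof, constants may depend on the circuit and on the geometry fixed in Step~1.

\emph{Step 1: An ideal system.} Let $2\pi r_0=1$ and $2\pi r_k=1/N$ for $k=1,\dots,N$. For a small $\delta>0$, choose rectangles $Q_k=[r_k,(1+\delta)r_k]\times I_k$ of area one in the $(r,z)$-half-plane, with disjoint closed intervals $I_k$. Let $G$ be the union of their solids of revolution, and put $\Phi_k(\vartheta)=\int_{Q_k}B_\vartheta\dd r\dd z$. For a function $f(r,z)$, the field $H_f=f\,e_\vartheta/(2\pi r)$ satisfies
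\[
\int_\Omega H_f\cdot B\dd\xi=\int f\,\overline{B_\vartheta}\dd r\dd z .
\]
Fix a smooth function $f$, compactly supported in $r>0$ above all rectangles, with $\int_\Omega|H_f|^2\dd\xi=\nu_I$. We define $F$ and the inner product as before, with $G$ in place of $\Omega_C$, but we set
\begin{equation}\label{eq:ideal}
\langle Mx,x\rangle=\sum_{k=1}^N\frac{\overline{(\Phi_0+\Phi_k)^2}}{N\gamma_k},\qquad X^*x=\overline{\Phi_0}+\int_\Omega H_f\cdot B\dd\xi .
\end{equation}
The integral of $|B|^2$ over the $k$th core is at least $2\pi r_k\overline{\Phi_k^2}$. Hence, $\|M\|\le2/m_g$ and $\|X\|^2\le1+1/m_g$, so that $\|E\|\le1+3/m_g$.

Define $g_\delta$ by $g_\delta^{-1}(p)=\delta^{-1}\int_1^{1+\delta}g^{-1}(p/\alpha)\dd\alpha$. Take a solution of \eqref{eq:circ} with $g_\delta$ in place of $g$, and put $j_k=g_\delta(s_k)/N$. Let $B$ be the flux density that the material law associates with
\[
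H=y\,H_f+\Bigl(y-\sum_{k=1}^Nj_k\Bigr)H_{\one_{Q_0}}-\sum_{k=1}^Nj_k\,H_{\one_{Q_k}} .
\]
This field is azimuthal and independent of $\vartheta$. It has the compactly supported potential $e_z\int_r^\infty B_\vartheta\dd r'$ and thus defines $x\in V$. Its fluxes are $\Phi_0=a_0$ and $\Phi_k=-s_k$, and $X^*x=a_0+y$. For a test element $x'$ with fluxes $\Phi_k'$, we have
\[
\langle M\dot x,x'\rangle=\sum_{k=1}^Nj_k\,\overline{\Phi_0'+\Phi_k'},\qquad
\langle F(x),x'\rangle=y\,X^*x'-\sum_{k=1}^Nj_k\,\overline{\Phi_0'+\Phi_k'} .
\]
Therefore, $(x,y)$ solves \eqref{eq:weak} with the data \eqref{eq:ideal}.

As $\delta\to0$, the functions $g_\delta$ converge locally uniformly to $g$, with uniform Lipschitz and monotonicity constants. By Gronwall's inequality, we can fix $\delta$ such that the circuit outputs for $g_\delta$ and $g$ differ by at most $\varepsilon/2$ on $\mathcal U$. Note that $x$ is a Lipschitz function of the circuit state. Hence, for $u\in\mathcal U$, it is bounded in $H^1(0,5;V)$ and takes values in a fixed compact subset of $V$.

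\emph{Step 2: The conductor.} Join $Q_0$ and $Q_k$ by a simple axis-parallel polygonal arc in $r>0$ that meets the rectangles only at its endpoints and stays below the support of $f$. For small $d>0$, let $\Sigma_k$ be the set of points whose distance, in the maximum norm, from the union of $Q_0$, $Q_k$ and this arc lies between $d$ and $2d$. It is a polygonal annulus which encloses $Q_0\cup Q_k$ and an additional area $O(d)$.

Let $\Gamma_k$ be the minimum of $\int_{\Sigma_k}|v|^2r\dd r\dd z$ over all curl-free planar fields $v$ with circulation one. The Cauchy--Schwarz inequality on the level curves of the distance gives $\Gamma_k\ge cd$. We can thus take $\sigma_C=\sigma_0/d$, with $\sigma_0$ independent of $d$, such that
\[
\alpha_k:=\frac{1}{2\pi\sigma_C\Gamma_kN\gamma_k}\le\frac1{2N}.
\]
Divide the range of $\vartheta$ into $P$ equal intervals. In the interior of each, choose disjoint closed subintervals of relative lengths $\alpha_1,\dots,\alpha_N$, and rotate $\Sigma_k$ through the $k$th one. This produces $NP$ disjoint loops. Next, fill $G$ with cubes of side $1/P$ separated by gaps $1/P^2$. Finally, connect all loops and cubes by a tree of thin bridges that avoid the support of the above potential of $H_f$. The resulting body $\Omega_C$ satisfies Assumption~\ref{ass}~a), with no cavities.

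For the winding, take $\chi=\nabla\times(H_f+H_{f_d})$. Here, $0\le f_d\le1$ is smooth, equals one on $Q_0$, and is supported within distance $d$ of $Q_0$. The flux density $H_f/\nu_I$ defines an element of $\ker M$ with norm one and $X^*x=1$. Hence, $L_0\ge I$.

\emph{Step 3: Convergence of the conductivity form.} We first let the bridges shrink, then $P\to\infty$, and finally $d\to0$. Fix $A\in C_c^\infty(\Omega;\R^3)$.

In the first limit, the form tends to the sum of the minima over the separate loops and cubes. Indeed, this sum is a lower bound, and the separate minimizers extend to one function in $H^1(\Omega)$, whose contribution on the bridges tends to zero.

In the second limit, the cubes contribute $O(\sigma_CP^{-2})$, as is seen by taking affine $\psi$. Let $A_{\rm p}=(A_r,A_z)$ and
\[
q_k(\vartheta)=\min_\psi\int_{\Sigma_k}|A_{\rm p}(r,\vartheta,z)-\nabla\psi(r,z)|^2\,r\dd r\dd z .
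\]
The minimum over a loop is at least the integral of $q_k$ over its angular interval. For an upper bound, take an angle $\vartheta_0$ in this interval and a planar minimizer $\psi_0$ for $\vartheta_0$, and use $\psi=\psi_0+(\vartheta-\vartheta_0)\,rA_\vartheta(r,\vartheta_0,z)$. For fixed $d$, the two bounds differ by $O(P^{-2})$ per loop. The form therefore tends to
\begin{equation}\label{eq:mid}
\sum_{k=1}^N2\pi\sigma_C\alpha_k\,\overline{q_k}=\sum_{k=1}^N\frac{\overline{q_k}}{\Gamma_kN\gamma_k}.
\end{equation}

For the third limit, subtract from $A_{\rm p}$ the planar Biot--Savart field of $\one_{\Sigma_k}\curl A_{\rm p}$. Since $\Sigma_k$ has area $O(d)$, this field is pointwise $O(\sqrt d)$, and its $L^2$-norm on $\Sigma_k$ is $O(d)=o(\sqrt{\Gamma_k})$. The remaining field is curl-free in $\Sigma_k$. By Stokes' theorem, its circulation is $\Phi_0+\Phi_k+O(d)$, up to orientation. Hence, $q_k/\Gamma_k\to(\Phi_0+\Phi_k)^2$ uniformly in $\vartheta$, and \eqref{eq:mid} tends to the form in \eqref{eq:ideal}.

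All three limits are uniform on bounded subsets of $V$. In the first two, the forms are bounded by $\sigma_C\|A\|^2_{L^2(\Omega)}$ with fixed $\sigma_C$. The forms \eqref{eq:mid} are bounded by $C\|A\|^2_{H^{3/4}(\Omega)}$, uniformly in $d$. This follows from the trace theorem, because they involve only finitely many plane and cylindrical layers of thickness $d$, with weight $O(1/d)$. The forms are gauge invariant, and in the Biot--Savart gauge the unit ball of $V$ is precompact in $H^{3/4}(\Omega)$. Convergence on a dense set thus implies uniform convergence on this ball. It also follows that the ideal operator $M$ is compact.

\emph{Step 4: Convergence of the outputs.} A diagonal choice gives systems, indexed by $i$, whose forms $M_i$ and functionals $X_i^*$ converge in norm to those in \eqref{eq:ideal}, and for which $\one_{\Omega_{C,i}}\to\one_G$ almost everywhere. Their norms $\|\cdot\|_i$ are uniformly equivalent. Viewed as maps into the dual of $V$, the $F_i$ are uniformly Lipschitz continuous and converge pointwise to $F$, hence uniformly on compact sets.

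Let $(x,y)$ be the ideal solution and $(x_i,y_i)$ the solution of the $i$th system. By Step~1, the residuals
\[
E_i\dot x+F_i(x)-X_iu\qquad\text{and}\qquad M_i\dot x+F_i(x)-X_iy
\]
tend to zero in $L^2(0,5)$, uniformly for $u\in\mathcal U$. Theorem~\ref{th:memory}~a) shows that the same is true for $x_i-x$. By \eqref{eq:b},
\[
y_i-y=b_i^*(x_i-x)+b_i^*\bigl(M_i\dot x+F_i(x)-X_iy\bigr),\qquad \|b_i\|\le1 .
\]
Thus, $\|y_i-y\|_5\le\varepsilon/2$ on $\mathcal U$ for large $i$.

Finally, if $\|v_i\|_i\le1$, then a subsequence converges weakly to some $v$, and $\|v\|\le1$ in the ideal norm. By compactness, $\langle E_iv_i,v_i\rangle_i\to\langle Ev,v\rangle$ along this subsequence. Hence, $\limsup\|E_i\|\le1+3/m_g$, and the $i$th system belongs to $\cD(m,2+3/m_g,1)$ for large $i$.
\end{proof}

\section{The optimal reduction error}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{th:main}
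There are absolute constants $c,C>0$ such that the following statements hold for all $m\ge1$, $n\ge0$ and $\tau,\ell>0$, where $\bar n=1+n/m$.
\begin{enumerate}[\rm a)]
\item Every system in $\cD(m,\tau,\ell)$ has an io-passive model of order at most $n$ with error at most $C(\tau/\ell)\,\bar n^{-1}$.
\item For every $\kappa\ge2$, there is a system in $\cD(m,\tau,\ell)$ with a saturating law of contrast at most $\kappa$ and $\nu_I=\nu_\infty$ such that
\[
e_n\ge c\,\frac\tau\ell\,\frac1{\bar n}\,\min\Bigl\{1,\frac\kappa{\bar n}\Bigr\}^2 .
\]
In particular, \eqref{eq:main} holds.
\item Let $\sigma_C$, $\nu_I$ and a saturating law be prescribed as in Assumption~\ref{ass}. There is a constant $c'>0$, depending only on the law, such that some system in $\cD(m,\tau,\ell)$ with these materials satisfies
\[
e_n\ge c'\,\frac\tau\ell\,\frac1{\bar n^{3}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
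Assertion a) is Theorem~\ref{th:upper}. For the lower bounds, take $N=\lceil\max\{N_0,2\bar n\}\rceil$ and the circuit from Theorem~\ref{th:circuit}. We apply Theorem~\ref{th:real}, where $\mathcal U$ is the ball of radius $C\sqrt m$ and $\varepsilon$ is half of the lower bound in Theorem~\ref{th:circuit}. This gives a system in $\cD(m,2+3/m_g,1)$ with $e_n\ge c\eta^2/N$. By Remark~\ref{rem:scale}~a), we obtain a system in $\cD(m,\tau,\ell)$ with
\begin{equation}\label{eq:final}
e_n\ge\frac{c}{2+3/m_g}\,\frac\tau\ell\,\frac{\mu^2}{K^2N^3}.
\end{equation}

For b), we use case (T) with $\mu=\min\{\kappa-1,N\}$. Then $m_g=1$, the contrast is $1+\mu\le\kappa$, and $K,N_0$ are absolute, so that \eqref{eq:final} is the asserted bound. To make the law saturating, we change the slope of $g$ to $1+\mu$ outside the bounded range visited by the circuit for $u\in\mathcal U$, before applying Theorem~\ref{th:real}. This affects neither the contrast nor the circuit outputs on $\mathcal U$. The new law has the form \eqref{eq:sat} with $\nu_\infty=1+\mu$, and we choose $\nu_I=\nu_\infty$.

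For c), let $J_\infty=\sup J$, and let $\varphi$ be the odd extension of $J(J_\infty\,\cdot)/J_\infty$. Then case (S) applies with $m_g=m_C/\nu_\infty$, and the prescribed law equals
\[
\zeta\mapsto\nu_\infty J_\infty\lambda\;g\bigl(\zeta/(J_\infty\lambda)\bigr).
\]
We use Theorem~\ref{th:real} with the reluctivity $\nu_I/\nu_\infty$ in $\Omega_I$. The first operation in Remark~\ref{rem:scale}~b) then restores the prescribed law and $\nu_I$, and a dilation restores $\sigma_C$. Neither operation changes \eqref{eq:final}, in which $K$, $N_0$ and $m_g$ depend only on the law.
\end{proof}

\section{Conclusion}

We have determined, up to absolute constants, the worst-case error of reduced models for quasilinear 3D MQS systems with given bounds on the time constants and the leakage inductance. It decays like $1/n$, and requiring io-passivity does not change this rate. Unlike in the linear case of Remark~\ref{rem:linear}, no model can in general do substantially better than storing samples of the input. For every fixed saturating material, the worst case over all geometries remains algebraic, between $n^{-3}$ and $n^{-1}$.

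The exact exponent for a fixed material is open. Our lower bounds also use finely structured conductors that depend on $n$. They are therefore compatible with the good accuracy observed for the transformer in \cite{KRS}, but they show that any proof of faster than algebraic convergence must use further information on the geometry or on the inputs.

\end{document}
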